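# A Dimension-Free Algorithm for Probabilistic Constraints with Corrupted Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a deterministic polynomial time algorithm for the joint constraint $\Pr(Y\le q)\ge 1-\delta$ when the available data misstate the distribution function of $Y$ by up to $\eta$, in an adversarial way. Let $Y\in\mathcal R^n$ be nonnegative and log-concave, let $\delta\le 1/4$, and let $\eta$ be at most a small constant times $\delta$. Given a box containing an optimum, the algorithm finds a feasible $q$ whose cost is optimal up to a factor
$$1+O\Big(\frac{\eta}{\delta\ln(1/\delta)}+\sqrt\eta\,\frac{\ln(1/\eta)}{\ln(1/\delta)}\Big),$$
which does not depend on $n$. No algorithm can avoid the first term. The second term disappears for normal $Y$ with nonnegative mean, and a similar bound holds for mixtures of such laws with weights at least $4\delta$. For the wider class of distribution functions and oracles that the algorithm accepts, both terms are necessary for polynomial time, up to logarithmic factors.

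## 1 INTRODUCTION.

This paper shows that a joint probabilistic constraint can be optimized from corrupted data, with an error that does not grow with the number of random variables. The motivating example is the component commonality (CC) problem. A firm stocks $q_i$ units of component $i$ at unit cost $c_i>0$. Product demands create a random vector $Y\in\mathcal R^n$ of component requirements, with distribution function $F(q)=\Pr(Y\le q)$. For a service level $\gamma=1-\delta$, the problem is
$$\text{Minimize } c\cdot q\ :\ F(q)\ge\gamma .$$

Kannan, Mount and Tayur [13] proved two things about it. If $Y$ is log-concave, the feasible set is convex and a random walk nearly optimizes over it in polynomial time. If $F$ is replaced by the empirical distribution function of arbitrary data $y^1,\dots,y^m$,
$$G(q)=\tfrac1m\,\big|\{j: y^j\le q\}\big|,$$
the problem is NP-hard.

Real data lie between these cases. They contain recording errors and exceptional orders, and log-concavity is only a model. So we ask what can be done when $|G-F|\le\eta$ everywhere, for some unknown log-concave $F$.

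Methods that treat $G$ as a generic approximately log-concave function need $\eta$ to vanish as $n$ grows. Random walks tolerate errors of order $1/n$ [1, 3]. Errors somewhat above $1/\sqrt n$ force superpolynomially many queries [21, 22], and we show that this barrier persists for monotone oracles close to the distribution function of a log-concave law. With exact membership answers, about $n^2$ queries suffice for convex optimization [15], and this is nearly optimal [24]. That algorithm also needs polynomially small errors.

We remove the dependence on $n$ by using a property that corrupt data cannot destroy: every distribution function is *supermodular*,
$$G(q\vee q')+G(q\wedge q')\ge G(q)+G(q').$$
Supermodularity alone leaves the problem NP-hard, and approximate log-concavity alone leaves it exponentially hard in the oracle model. Together they give an approximate separation oracle.

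The usual approaches from data are convex restrictions such as CVaR and ALSO-X [19, 12], and mixed integer programs [18]. Wasserstein-robust versions are convex around a known log-concave law [23], but are again mixed integer programs around a data set [5]. We know of no earlier polynomial time method whose error tends to zero with $\eta$ uniformly in $n$. Guarantees of this kind were first obtained for estimating means and covariances [6, 14]. Our algorithm does not estimate the distribution.

## 2 ALGORITHM OUTLINE AND ERROR BOUNDS.

Given a point $q$ that appears infeasible, we move along its ray to a point $b$ near the boundary of the feasible set. We then look for a linear function that nearly dominates a slightly smoothed $G$ on a whole box around $b$. We call it a *certificate*. Supermodularity lets us check a certificate at all points of an exponentially large grid, so we can find one if it exists. The gradient of the smoothed $F$ shows that one does exist. Finally, convexity shows that *every* certificate nearly separates $q$ from the true feasible set, whether or not it resembles that gradient. No step adds up errors over coordinates.

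Call a distribution function $F$ *$\Phi$-concave* if $\{(u,q):\Phi(u)\le F(q)\}$ is convex, where $\Phi$ is the standard normal distribution function. We treat three types of $F$.

- **Type A.** $F$ is log-concave. Here we set $p=1$.
- **Type B.** $F$ is a mixture of $\Phi$-concave distribution functions, with all weights at least $p$.
- **Type C.** $F$ is a mixture of log-concave distribution functions, with all weights at least $p$.

Throughout, $\delta\le p/4$ and $\Lambda=\ln(p/\delta)$. Each type includes the following tail condition: for $q\ge0$, $s\ge1$ and $\delta\le r\le1.2\delta$,
$$1-F(q)\le r\quad\Longrightarrow\quad 1-F(sq)\le r\,e^{-\Lambda(s-1)/6}.\tag{1}$$
Section 3 shows that nonnegative log-concave laws have type A, that their mixtures have type C, and that mixtures of normal laws with nonnegative means have type B.

**Theorem 1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $F$ have type A, B or C. Let $0<\eta\le c_0\delta$, and for type C let $\delta\le c_0p$. Put*
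$$\epsilon^*=C_0\cdot\begin{cases}\dfrac{\eta}{\delta\Lambda}+\sqrt\eta\,\dfrac{\ln(1/\eta)}{\Lambda}&\text{for type A,}\\[2mm] \dfrac{\eta}{\delta\Lambda}&\text{for type B,}\\[2mm] \dfrac\eta\delta+\dfrac\delta p&\text{for type C.}\end{cases}$$
*Suppose we are given the type, the numbers $\delta,\eta,p$, and*

- *an oracle for a supermodular function $G$, with rational values of polynomial length, such that $|G-F|\le\eta$ on $\mathcal R^n_+$;*
- *a rational polytope $X\subseteq[2^{-L},2^L]^n$ that contains a point $q^*$ with $F(q^*)\ge\gamma$.*

*Then a deterministic algorithm finds $x\in X$ with $F((1+\epsilon^*)x)\ge\gamma$, in time polynomial in $n$, $L$, $1/\eta$ and the input length.*

**Corollary 1** *Let $F,\delta,\eta,p$ be as in Theorem 1, and let the CC problem have an optimum in $[2^{-L},2^L]^n$. From any data set with $|G-F|\le\eta$, we can compute in polynomial time a point that is feasible for $F$ and costs at most $1+O(\epsilon^*)$ times the optimum. With probability $1-\kappa$, a set of $O((n+\ln(1/\kappa))/\eta^2)$ independent samples is such a data set, even after an adversary inspects it and replaces a fraction $\eta/2$.*

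At high service levels one linear program is enough. Theorem 3 in section 6.2 shows, for nonnegative log-concave $Y$ and $\delta\le1/20$, that the natural relaxation of the NP-hard problem is accurate to a factor $1+O(\delta+\eta/(\delta\Lambda))$ in every dimension.

The next theorem gives the limits of Theorem 1. It applies to randomized algorithms that succeed with probability $2/3$.

**Theorem 2** *Let $p=1$, $\delta\le1/4$ and $\eta\le\delta/100$.*

*(a) Even for $n=1$, no algorithm that sees only a data set with $|G-F|\le\eta$ can guarantee feasibility and a cost ratio below $1+\eta/(2\delta\Lambda)$. This holds for nonnegative log-concave laws, and also for type B.*

*(b) Suppose $G$ is only required to be nondecreasing. Let $\delta=1/4$ and $\eta=n^{-1/5}$. Then, for nonnegative log-concave laws, any fixed cost ratio below $4/3$ needs $\exp(\Omega(n^{1/10}))$ queries.*

*(c) Fix $\delta$ and $\eta\le\delta^2/2$. For type A and supermodular $G$, a cost ratio below $1+\sqrt\eta/(23\Lambda)$ needs $\exp(\Omega(n))$ queries.*

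*(d) Fix $\delta$ and $\eta$. For type A and supermodular $G$, the dilation in Theorem 1 cannot be dropped: finding $x\in X$ with $F(x)\ge1-3\delta/2$ needs $\exp(\Omega(n))$ queries.*

Thus the bound for type A is tight up to logarithmic factors in the model of Theorem 1. The bound is optimal up to a constant, even against algorithms with unlimited time, in two cases:

- type B with $p=1$;
- nonnegative log-concave laws with $\eta\ge\delta^2\Lambda^2$.

Parts (b)–(d) concern oracles, not data sets. We do not settle whether the $\sqrt\eta$ term is needed for actual data when $\eta$ is much smaller than $\delta^2$.

Section 3 classifies the standard demand distributions. Section 4 constructs the smoothed function and the point $b$. Section 5 treats certificates. Section 6 assembles the algorithm and analyzes the linear program. Theorem 2 is proved in the appendix.

## 3 THE DEMAND DISTRIBUTIONS.

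We use four known facts.

- (Prékopa [20]) Marginals of log-concave functions are log-concave. Log-concave laws have log-concave distribution functions.
- (Ehrhard [8]) If $\nu$ is a standard normal measure and $A,B$ are convex sets of positive measure, then $\Phi^{-1}\nu((1-t)A+tB)\ge(1-t)\Phi^{-1}\nu(A)+t\,\Phi^{-1}\nu(B)$ for $0\le t\le1$.
- (Gaussian isoperimetry [4]) If $\nu(A)\ge\Phi(a)$, then the $u$-neighborhood of $A$ has measure at least $\Phi(a+u)$.
- (Lovász and Simonovits [17], Guédon [11]) If $\mu$ is a log-concave probability measure, $A$ is convex and symmetric, and $s\ge1$, then $1-\mu(sA)\le(1-\mu(A))^{(s+1)/2}$.

By Ehrhard's inequality, $F$ is $\Phi$-concave whenever each $Y_i$ is a convex function of one normal vector. This covers normal laws. It also covers nonnegative combinations of independent exponential demands, since an exponential variable is half the sum of two squared standard normal variables.

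**Lemma 1** *Let $Y$ be nonnegative and log-concave, or normal with nonnegative mean. If $q\ge0$, $s\ge1$ and $1-F(q)\le r\le1/2$, then*
$$1-F(sq)\le r(2r)^{(s-1)/2}.\tag{2}$$
*Every mixture of such laws with weights at least $p\ge4\delta$ satisfies (1).*

**Proof** For nonnegative $Y$, apply the fourth fact to $A=\{y:|y_i|\le q_i\text{ for all }i\}$.

Now let $Y=\mu+U\xi$, with $\xi$ standard normal and $\mu\ge0$. Write $r=1-\Phi(a)$ with $a\ge0$. The convex set $A=\{\xi:U\xi\le q-\mu\}$ has measure at least $\Phi(a)$, so it contains the ball of radius $a$ about $0$. Hence $sA$ contains the $(s-1)a$-neighborhood of $A$. Since $s(q-\mu)\le sq-\mu$, we get $F(sq)\ge\Phi(sa)$. The function $\ln(2(1-\Phi(u)))$ is concave and vanishes at $0$. So $1-\Phi(sa)\le r(2r)^{s-1}$, which gives (2).

In a mixture with $1-F(q)\le r\le1.2\delta$, each component fails at $q$ with probability at most $1.2\delta/p\le0.3$. Averaging (2) gives $1-F(sq)\le r(2.4\delta/p)^{(s-1)/2}$. This implies (1), because $\Lambda\ge\ln4$ gives $(\Lambda-\ln2.4)/2\ge\Lambda/6$. $\square$

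### 3.1 General Remarks

For normal demand we may first subtract from each $Y_i$ any lower bound on its mean. The error is then relative to the cost of the stock above these bounds, which may be much less than the total cost.

The running time does not depend on the number of components of a mixture. In contrast, learning a mixture of $k$ normal laws has statistical query complexity $n^{\Omega(k)}$ [7].

## 4 THE SMOOTHED FUNCTION.

Write $F=\sum_jp_jF_j$, with a single term for type A. For type C, first replace $\eta$ by $\max(\eta,\delta^2/p)$. For small $c_0$ we still have $\eta\le\delta/100$. Put
$$K=\Big\lceil 2+\frac{12\ln(2\delta/\eta)}{\Lambda}\Big\rceil .$$
Choose $\epsilon$ to be the reciprocal of an integer, within a constant factor of the least value satisfying
$$\epsilon\ge\frac{280\,\eta}{\delta\Lambda},\qquad\text{and for types A and C also}\qquad\epsilon\ge10K\sqrt{\eta/p}.\tag{3}$$

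For type A, $K=O(\ln(1/\eta)/\Lambda)$. For type C, $K=O(1)$ and $\sqrt{\eta/p}\le\eta/\delta+\delta/p$. So we can choose $C_0$, and then $c_0$, such that $12\epsilon\le\epsilon^*$ and $\epsilon\le1/100$. Since $\delta\Lambda\le p/e$, we also have $\eta\le\epsilon$.

Fix a test point $q\ge2^{-L-1}\vec1$. We *accept* $q$ if $G(q)\ge\gamma-5\eta$. In that case $1-F(q)\le\delta+6\eta$, so (1) and (3) give
$$F((1+\epsilon)q)\ge\gamma.\tag{4}$$
For the rest of sections 4 and 5, assume that $q$ is not accepted.

### 4.1 Smoothing along the ray.

Let $S$ be normal with mean $\eta/2$ and standard deviation $\eta^2/2$. It lies in $[0,\eta]$ with probability at least $1-\eta^2$. Using quantiles, choose $S'$ uniform on $O(1/\eta)$ rational points of $[0,\eta]$, with distribution function within $\eta$ of that of $S$. Define
$$\tilde F(z)=E\,F(z+Sq),\qquad \tilde F_j(z)=E\,F_j(z+Sq),\qquad H(z)=E\,G(z+S'q).$$
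The function $H$ is supermodular, and we can evaluate it exactly. Since $u\mapsto F(z+uq)$ is monotone with values in $[0,1]$, we have for $z\ge0$
$$|H(z)-\tilde F(z)|\le2\eta,\qquad F(z)-\eta\le\tilde F(z)\le F(z+\eta q)+\eta.\tag{5}$$
The density of $S$ is at most $\eta^{-2}$. So $s\mapsto\tilde F(sq)$ is smooth, with derivative at most $\eta^{-2}$.

Each $\tilde F_j$ takes values in $(0,1)$. We can write $\tilde F_j=\Psi\circ f_j$ with $f_j$ finite, nondecreasing and concave, as follows.

- For types A and C, take $\Psi=\exp$ and use Prékopa's theorem.
- For type B, take $\Psi=\Phi$. Then $\tilde F_j(z)$ is the normal measure of the convex set $\{(u,s):\Phi(u)\le F_j(z+sq)\}$. These sets are the sections of one convex set, so Ehrhard's inequality applies.

### 4.2 Getting to the boundary.

**Lemma 2** *In polynomial time we can find $b=sq$, with $1-\eta\le s\le2^{2L+1}$, such that*
$$\gamma-6\eta\le\tilde F(b)\le\gamma.\tag{6}$$
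*This point satisfies*
$$F(Kb)\ge1-\eta,\qquad\tilde F((1+7/\Lambda)b)\ge\tilde F(b)+\delta/2.\tag{7}$$

**Proof** Since $q$ is not accepted, $F(q)<\gamma-4\eta$. Since $S'\le\eta$, this gives $H((1-\eta)q)<\gamma-3\eta$. At the other end, $2^{2L+1}q\ge q^*$, so $H(2^{2L+1}q)\ge\gamma-\eta$.

Bisection finds $s<s'\le s+\eta^3$ with $H(sq)<\gamma-3\eta\le H(s'q)$. By (5), $\tilde F(sq)\le\gamma$ and $\tilde F(s'q)\ge\gamma-5\eta$. The derivative bound now gives (6).

By (5) and $q\le2b$, we have $1-F((1+2\eta)b)\le\delta+7\eta\le1.07\delta$. So (1) gives
$$1-F(u(1+2\eta)b)\le1.07\,\delta\,e^{-\Lambda(u-1)/6}\qquad(u\ge1).$$
The choice $u=1+6\ln(2\delta/\eta)/\Lambda$ gives the first part of (7).

For $u=1+6/\Lambda$ the right side is at most $0.4\delta$. Also $u(1+2\eta)\le1+7/\Lambda$, because $\eta\le\delta/100$. Hence $\tilde F((1+7/\Lambda)b)\ge1-0.4\delta-\eta$, while $\tilde F(b)\le1-\delta$. $\square$

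## 5 CERTIFICATES.

Let $\Gamma$ be the grid of points $y$ with $y_i\in\{0,\epsilon b_i,2\epsilon b_i,\dots,Kb_i\}$ for all $i$.

**Definition 1** *A certificate is a pair $(t,w)$, with $0<t\le1$ and $w\in\mathcal R^n_+$, such that $w\cdot b\ge10\eta/\epsilon$ and*
$$H((1-t)b+ty)\le\gamma+w\cdot(y-(1-\epsilon)b)\qquad\text{for all }y\in\Gamma.\tag{8}$$

### 5.1 Every certificate separates.

**Lemma 3** *If $\tilde F(y)\ge\gamma-6\eta$, then $\tilde F(z)\ge\gamma-8\eta$ for every $z=(1-t)b+ty$ with $0\le t\le1$.*

**Proof** For type A this follows from log-concavity and (6). For the other types, put $r_j=1-\tilde F_j(b)$ and $r'_j=1-\tilde F_j(y)$. Both are at most $(\delta+6\eta)/p<0.3$.

For type B, $f_j$ is positive at both ends of the segment, and $\Phi$ is increasing and concave on $[0,\infty)$. So each $\tilde F_j$ is concave on the segment, and so is $\tilde F$.

For type C, use $-\ln(1-r)\le r+r^2$ for $0\le r\le1/2$. This gives
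$$1-\tilde F_j(z)\le-\ln\tilde F_j(z)\le(1-t)(r_j+r_j^2)+t(r_j'+r_j'^2).$$
Now average over $j$. We have $\sum_jp_jr_j^2\le(\delta+6\eta)^2/p\le2\eta$, and likewise for $r'_j$. So $1-\tilde F(z)\le\delta+8\eta$. $\square$

**Lemma 4** *If $(t,w)$ is a certificate, then $w\cdot q^*\ge(1-4\epsilon)\,w\cdot q$.*

**Proof** Round $q^*\wedge Kb$ up to a point $y\in\Gamma$, so that $y\le q^*+\epsilon b$. By (7) and the union bound, $F(y)\ge\gamma-\eta$. Hence $\tilde F(y)\ge\gamma-2\eta$.

Lemma 3 and (5) give $H((1-t)b+ty)\ge\gamma-10\eta$. Comparing with (8),
$$w\cdot y\ge(1-\epsilon)\,w\cdot b-10\eta\ge(1-2\epsilon)\,w\cdot b.$$
So $w\cdot q^*\ge(1-3\epsilon)\,w\cdot b$. Finally $b\ge(1-\eta)q\ge(1-\epsilon)q$. $\square$

### 5.2 A certificate exists.

**Lemma 5** *There is a certificate with $t=2^{-k}$ for some integer $0\le k\le\lceil2L+1+3\log_2(1/\eta)\rceil$.*

**Proof** Let $g_j\ge0$ be a supergradient of $f_j$ at $b$. Put
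$$v_j=\Psi'(f_j(b))\,g_j,\qquad v=\sum_jp_jv_j.$$
Recall that $\tilde F_j(b)\ge0.7$.

We first bound $v\cdot b$. For $z\ge b$,
$$\tilde F_j(z)-\tilde F_j(b)\le2v_j\cdot(z-b).$$
For $\Psi=\Phi$ this follows from concavity on $[0,\infty)$. For $\Psi=\exp$ the left side is at most $f_j(z)-f_j(b)\le g_j\cdot(z-b)$, and $g_j\le2v_j$. Taking $z=(1+7/\Lambda)b$ and using (7) and (3), we get
$$v\cdot b\ge\delta\Lambda/28\ge10\eta/\epsilon.$$
On the other hand, $v\cdot b$ is the derivative of $\tilde F(ub)$ at $u=1$, so it is at most $2^{2L+1}\eta^{-2}$. Hence for some $k$ in the stated range, $t=2^{-k}$ and $w=tv$ satisfy
$$10\eta/\epsilon\le\lambda\le20\eta/\epsilon,\qquad\text{where }\lambda=w\cdot b.$$

Fix $y\in\Gamma$ and let $z=(1-t)b+ty$. We claim that
$$\tilde F(z)\le\tilde F(b)+w\cdot(y-b)+8\eta.\tag{9}$$
This implies (8), by (5), (6) and $\epsilon\lambda\ge10\eta$.

Put $\ell_j=tv_j\cdot(y-b)$. Since $tv_j\cdot b\le\lambda/p$ and $0\le y\le Kb$,
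$$-\lambda/p\le\ell_j\le K\lambda/p.$$

*Case 1: $\Psi=\exp$.* By (3), $K\lambda/p\le2\sqrt{\eta/p}\le0.1$. Using $e^u\le1+u+u^2$ for $u\le1$,
$$\tilde F_j(z)\le\tilde F_j(b)\,e^{\ell_j/\tilde F_j(b)}\le\tilde F_j(b)+\ell_j+2\ell_j^2.$$
Also $\sum_jp_j|\ell_j|\le K\lambda$. Therefore
$$2\sum_jp_j\ell_j^2\le\frac{2K^2\lambda^2}{p}\le\frac{800K^2\eta^2}{\epsilon^2p}\le8\eta,$$
and (9) follows.

*Case 2: $\Psi=\Phi$.* For $a\ge0$ and every real $u$,
$$\Phi(a+u)\le\max\big(\tfrac12,\ \Phi(a)+\Phi'(a)u\big).$$
Hence $\tilde F_j(z)\le\max(\frac12,\tilde F_j(b)+\ell_j)$. By (3), $\lambda\le\delta\Lambda/14\le p/5$, so $\tilde F_j(b)+\ell_j\ge\frac12$. Averaging gives (9), without the term $8\eta$. $\square$

### 5.3 Finding one.

**Lemma 6** *A certificate can be found in polynomial time.*

**Proof** Try each $t$ from Lemma 5. For fixed $t$, Definition 1 is a system of linear inequalities in $w$, each of polynomial encoding length. By the equivalence of separation and optimization [10], it is enough to find a violated inequality for a given $w$.

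For (8), this means maximizing $H((1-t)b+ty)-w\cdot y$ over $y\in\Gamma$. This function is supermodular. Identify $y$ with the set $\{(i,k):1\le k\le y_i/(\epsilon b_i)\}$. Then $\Gamma$ becomes the family of ideals of a partial order on $nK/\epsilon$ elements. A submodular function can be minimized over such a family in oracle polynomial time [10]. $\square$

When $G$ comes from data, this maximization is a minimum cut problem. That linear bounds on a submodular function can be checked efficiently is classical [10, 16]; see [2] for continuous domains.

## 6 DESCRIPTION AND ANALYSIS OF THE ALGORITHM.

### 6.1 In General.

Let $D=\{x\ge2^{-L-1}\vec1: x\le x'\text{ for some }x'\in X\}$. Linear programming gives a separation oracle for $D$.

> Start the ellipsoid method with a ball containing $D$.
>
> **repeat**, with $x$ the current center:
>
> 1. If $x\notin D$, cut with a hyperplane separating $x$ from $D$ and start the next round.
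> 2. Set $q\leftarrow(1+10\epsilon)x$.
> 3. If $G(q)\ge\gamma-5\eta$, **return** a point $x'\in X$ with $x'\ge x$.
> 4. Find $b$ (Lemma 2) and a certificate $(t,w)$ (Lemma 6).
> 5. Keep the half-space $\{y:w\cdot y\ge w\cdot x\}$.

Figure 1: The algorithm.

**Proof of Theorem 1** The box $T=\{y:(1-\epsilon)q^*\le y\le q^*\}$ lies in $D$ and has volume at least $(\epsilon2^{-L})^n$. In step 5, Lemma 4 shows that every $y\in T$ satisfies
$$w\cdot y\ge(1-\epsilon)(1-4\epsilon)(1+10\epsilon)\,w\cdot x>w\cdot x.$$
So no cut removes a point of $T$. By the volume bound for the ellipsoid method [10], the algorithm must return within polynomially many rounds.

When it returns, $(1+12\epsilon)x'\ge(1+\epsilon)q$. So (4) gives $F((1+\epsilon^*)x')\ge\gamma$. $\square$

**Proof of Corollary 1** Apply Theorem 1 with $X=[2^{-L},2^L]^n\cap\{c\cdot x\le B\}$, and bisect on $B$ to relative accuracy $\epsilon$. Stop any run that fails at some step or exceeds its time bound. A run succeeds whenever $B$ is at least the optimal cost. Every returned point is feasible after dilation, since (4) does not involve $q^*$.

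The sets $\{y:y\le q\}$ have VC dimension $n$. So the stated number of samples gives $|G-F|\le\eta/2$ with probability $1-\kappa$. The adversary changes $G$ by at most a further $\eta/2$. $\square$

### 6.2 With a High Service Level.

Relax the discrete problem by letting $u_j\in[0,1]$ be the extent to which the point $y^j$ is covered:
$$\sum_ju_j\ge\gamma m,\qquad q_i\ge\int_0^\infty\max\{u_j:y_i^j>r\}\,dr\quad(i=1,\dots,n).\tag{10}$$
An empty maximum is $0$. With one extra variable for each pair $(i,j)$, this is a linear program. It is essentially the relaxation of the extended formulation of [18], without their additional strengthening. Every $q\ge0$ with $G(q)\ge\gamma$ satisfies (10) for some $u$.

**Theorem 3** *Let $Y$ be nonnegative and log-concave, or normal with nonnegative mean. Let $\delta\le1/20$ and $\Lambda=\ln(1/\delta)$, and let the data satisfy $|G-F|\le\eta\le\delta/100$. There is $s=1+O(\delta+\eta/(\delta\Lambda))$ such that every solution of (10) has $F(sq)\ge\gamma$ and $G(sq)\ge\gamma$.*

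**Proof** Pick $\theta$ uniformly from $(0,1)$. Let $Q$ be the least nonnegative vector that dominates all $y^j$ with $u_j>\theta$. Then $EQ\le q$ and $E\,G(Q)\ge\gamma$. So $E(1-F(Q))\le\delta+\eta$.

With probability at least $1/2$ we have $1-F(Q)\le2.02\delta$. The mean of $Q$ given this event is at most $2q$. So log-concavity gives $1-F(2q)\le2.02\delta$, and (2) gives $1-F(6q)\le9\delta^2$.

Put $Q'=Q\wedge6q$ and $\rho=1-F(Q')$. Then
$$E\rho\le\delta_1:=\delta+\eta+9\delta^2\le1.5\delta.$$
Let $\mathcal E$ be the event $\rho\le1/6$. It has probability at least $1-6\delta_1\ge1/2$. On $\mathcal E$, (2) shows that $Q''=(1+2\rho)Q'$ satisfies
$$1-F(Q'')\le\rho(2\rho)^\rho\le\rho e^{-\rho}\le1-e^{-\rho}.$$

Let $\bar q=E(Q''\mid\mathcal E)$. By Jensen's inequality, $\ln F(\bar q)\ge-E(\rho\mid\mathcal E)\ge-\delta_1$, so $1-F(\bar q)\le\delta_1$. Since $Q'\le6q$,
$$\bar q\le\frac{1+12\delta_1}{1-6\delta_1}\,q=(1+O(\delta))\,q.$$

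Finally $2\delta_1\le\sqrt\delta$. By (2), dilating $\bar q$ by
$$1+\frac4\Lambda\ln\frac{\delta_1}{\delta-\eta}=1+O\Big(\delta+\frac\eta{\delta\Lambda}\Big)$$
raises $F$ to at least $\gamma+\eta$, and hence $G$ to at least $\gamma$. $\square$

## Appendix

## A Proof of the Lower Bounds

**Part (a).** Let $Y_0$ be a standard exponential variable. Its $\gamma$-quantile is $\Lambda$. We give two laws within $\eta$ of it.

First, condition $Y_0$ on $Y_0\le\ln(1/\eta)$. This law is log-concave. Its $\gamma$-quantile is smaller than $\Lambda$ by $\ln(1+\eta\gamma/\delta)\ge\eta/(2\delta)$.

Second, put $\kappa=\eta/\delta$ and $Y_1=Y_0+\kappa(Y_0-\ln\frac1{2\delta})_+$. The distribution functions of $Y_0$ and $Y_1$ differ by at most
$$2\delta\max_{u\ge0}\big(e^{-u/(1+\kappa)}-e^{-u}\big)\le2\delta\kappa/e\le\eta.$$
Both variables are convex functions of a normal vector. Both have hazard rates in $[\frac12,1]$, which gives $1-F(sq)\le(1-F(q))^{(s+1)/2}$ and hence (1). So both have type B. The $\gamma$-quantile of $Y_1$ is $\Lambda+\kappa\ln2$.

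For each pair, some data set is within $\eta$ of both laws. An answer that is feasible for the larger quantile has cost ratio at least $1+\eta/(2\delta\Lambda)$ for the smaller. $\square$

The other parts hide a random set of coordinates, as in [9, 22]. We construct a random pair $(F,G)$ and a fixed function $G_0$. For each fixed $q$, a "good" event of probability at least $1-\pi$ implies $G(q)=G_0(q)$.

Fix the random bits of an algorithm that makes $N$ queries, and run it on $G_0$. With probability at least $1-(N+1)\pi$, the good event holds at all its queries and at its output. In that case it behaves identically on $G$. So it is enough to show that $\pi$ is small and that an output at which the good event holds fails.

**Part (b).** Let $R$ contain each index independently with probability $1/2$, and let $\ell=\frac12\ln n$. Let the $Y_i$ be independent standard exponentials, conditioned on $Y_i\le\ell$ for $i\in R$. Put
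$$h(u)=-\ln(1-e^{-u}),\qquad d_i=\min(h(q_i),h(\ell))\le2/\sqrt n,$$
and
$$A=\sum_i(h(q_i)-d_i),\qquad D=\sum_id_i,\qquad Z=\sum_{i\notin R}d_i.$$
Then $F=e^{-A-Z}$. Let $G_0=e^{-A-D/2}$, and let $G$ be the median of $F-\eta$, $G_0$ and $F+\eta$. All these functions are nondecreasing.

The good event is $|Z-D/2|\le\eta\max(1,D)/4$. It implies $|F-G_0|\le\eta$, and so $G=G_0$. Hoeffding's inequality gives $\pi\le2\exp(-\eta^2\sqrt n/16)$.

A feasible good output has $G_0(q)\ge1/2$. Hence $\sum_ie^{-q_i}\le\sum_ih(q_i)\le2$, and by convexity $\sum_iq_i\ge n\ln(n/2)$. But the point with $q_i=\ell$ on $R$ and $q_i=\ln(4n)$ elsewhere is feasible. With high probability its coordinates sum to $(\frac34+o(1))\,n\ln n$. $\square$

**A family for parts (c) and (d).** Put $\theta=4\ln(1/\gamma)\ge4\delta$. On the orthant $O=\{q\ge(1-\frac1{2\Lambda})\vec1\}$, let
$$x_i=2\Lambda(1-q_i)_+\in[0,1].$$
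All functions below are $0$ outside $O$. A nonnegative, nondecreasing, supermodular function on $O$ remains supermodular under this extension.

For $a\ge0$, the function $F=e^{-a\cdot x}$ is a log-concave product distribution function. On $O$ we have $q_i\ge1/2$, so replacing $q$ by $sq$ multiplies each $x_i$ by at most $e^{-\Lambda(s-1)}$. The derivative of $\ln(1-e^{-u})$ with respect to $\ln u$ is at least $0.8$ when $1-e^{-u}\le0.3$. So (1) holds, and $F$ has type A.

**Part (c).** Let $\kappa=\sqrt{\eta/2}\le\theta/8$, and let $\sigma_i$ be independent random signs. Put
$$A=\frac\theta n\sum_ix_i,\qquad B=\frac\theta n\sum_i\sigma_ix_i.$$
Let $\psi$ be the odd function whose derivative is $0$ on $[0,\kappa]$, rises linearly to $\kappa$ on $[\kappa,3\kappa]$, and then stays at $\kappa$. Define
$$F=e^{-A-\kappa B},\qquad G=e^{-A-\psi(B)},\qquad G_0=e^{-A}.$$
Since $|\psi(B)-\kappa B|\le2\kappa^2$, we have $|G-F|\le\eta$. The function $G$ is nonincreasing in $x$. Its mixed derivatives have the sign of
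$$(1+\sigma_i\psi')(1+\sigma_j\psi')-\sigma_i\sigma_j\psi''\ge(1-\kappa)^2-\tfrac12\ge0.$$
So $G$ is supermodular.

The good event is $|B|\le\kappa$, and $\pi\le2\exp(-\kappa^2n/(2\theta^2))$. A feasible good output has $A\le\theta/4+\kappa^2$. So the average of its $x_i$ is at most $1/4+\kappa/8$.

With high probability at least $n/3$ signs are negative. Using only those coordinates, we get a feasible point whose $x_i$ have average $1/(4(1-\kappa))\ge1/4+\kappa/4$. For $c=\vec1/n$, this point costs at most $1$. The output costs at least $\kappa/(16\Lambda)\ge\sqrt\eta/(23\Lambda)$ more. $\square$

**Part (d).** Let $M=\lceil4\ln(1/\eta)/\eta\rceil$, and let $R$ contain each index independently with probability $1/M$. Put
$$A=\frac{\theta M}n\sum_ix_i,\qquad B=\frac{\theta M}n\sum_{i\in R}x_i,$$
and define
$$F=e^{-A+B/2},\qquad G=\max\big(\eta,e^{-A+(B-\eta)_+/2}\big),\qquad G_0=\max(\eta,e^{-A}).$$
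Then $|G-F|\le\eta$. The function $G$ is a nondecreasing convex function of a monotone supermodular function, so it is supermodular.

The good event is that $A\ge2\ln(1/\eta)$ or $B\le\eta$. If $A<2\ln(1/\eta)$, then $EB\le\eta/2$. So Hoeffding's inequality gives $\pi=e^{-\Omega(n)}$.

Let $X=\{q\in O:q\le\vec1,\ A\ge\theta/2\}$. With high probability $|R|\ge n/(2M)$. Then $X$ contains a point with $A=B=\theta/2$, at which $F=\gamma$. A good output in $X$ has
$$F\le G_0+\eta\le\gamma^2+\eta<1-3\delta/2.\qquad\square$$

## References

[1] Applegate, D. and R. Kannan. *Sampling and integration of near log-concave functions*, STOC, 1991.

[2] Bach, F. *Submodular functions: from discrete to continuous domains*, Mathematical Programming 175, 2019.

[3] Belloni, A., T. Liang, H. Narayanan and A. Rakhlin. *Escaping the local minima via simulated annealing: optimization of approximately convex functions*, COLT, 2015.

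[4] Borell, C. *The Brunn–Minkowski inequality in Gauss space*, Inventiones Mathematicae 30, 1975.

[5] Chen, Z., D. Kuhn and W. Wiesemann. *Data-driven chance constrained programs over Wasserstein balls*, arXiv:1809.00210.

[6] Diakonikolas, I., G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. *Robust estimators in high dimensions without the computational intractability*, FOCS, 2016.

[7] Diakonikolas, I., D. Kane and A. Stewart. *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS, 2017.

[8] Ehrhard, A. *Symétrisation dans l'espace de Gauss*, Mathematica Scandinavica 53, 1983.

[9] Feige, U., V. Mirrokni and J. Vondrák. *Maximizing non-monotone submodular functions*, SIAM Journal on Computing 40, 2011.

[10] Grötschel, M., L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988, chapters 3, 6 and 10.

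[11] Guédon, O. *Kahane–Khinchine type inequalities for negative exponent*, Mathematika 46, 1999.

[12] Jiang, N. and W. Xie. *ALSO-X and ALSO-X+: better convex approximations for chance constrained programs*, arXiv:2012.04763.

[13] Kannan, R., J. Mount and S. Tayur. *A randomized algorithm to optimize over certain convex sets*, Mathematics of Operations Research 20, 1995.

[14] Lai, K., A. Rao and S. Vempala. *Agnostic estimation of mean and covariance*, FOCS, 2016.

[15] Lee, Y. T., A. Sidford and S. Vempala. *Efficient convex optimization with membership oracles*, COLT, 2018.

[16] Lovász, L. *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983.

[17] Lovász, L. and M. Simonovits. *Random walks in a convex body and an improved volume algorithm*, Random Structures and Algorithms 4, 1993.

[18] Luedtke, J., S. Ahmed and G. Nemhauser. *An integer programming approach for linear programs with probabilistic constraints*, Mathematical Programming 122, 2010.

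[19] Nemirovski, A. and A. Shapiro. *Convex approximations of chance constrained programs*, SIAM Journal on Optimization 17, 2006.

[20] Prékopa, A. *On logarithmic concave measures and functions*, Acta Scientiarum Mathematicarum 34, 1973.

[21] Risteski, A. and Y. Li. *Algorithms and matching lower bounds for approximately-convex optimization*, NIPS, 2016.

[22] Singer, Y. and J. Vondrák. *Information-theoretic lower bounds for convex optimization with erroneous oracles*, NIPS, 2015.

[23] Shen, H. and R. Jiang. *Convex chance-constrained programs with Wasserstein ambiguity*, arXiv:2111.02486.

[24] Vempala, S. *A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model*, arXiv:2609.30215.
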